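\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Sh}{S_{\mathrm{herd}}}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Into How Many Lockdowns Should a Distancing Budget Be Split While Awaiting a Cure for an SIR Epidemic?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single lockdown is the best use of a limited distancing budget against the final size of an SIR epidemic. What if late cases matter less, because a cure or a vaccine may have arrived? We weight the prevalence by a positive Lipschitz function of time whose rate of decrease consists of $n$ humps, each rising log-concavely and then falling. We prove that every optimal policy has at most $n+1$ periods of restriction, and that the bound is attained for every $n$. The final size corresponds to $n=0$. A cure that is never certain to have arrived, and whose date has a bounded log-concave or nonincreasing density, corresponds to $n=1$. For convex nonincreasing weights we determine all the phases of the optimal policy. It is then unique for almost every initial state, budget and constant added to the weight.
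\end{abstract}

\section{Introduction}

Social distancing can be sustained only for a limited time, so its timing matters. For the SIR model with the final size as criterion, the best timing is well understood. Interventions confined to a prescribed interval were treated in \cite{BDPV,Ket}. Bliman and Duprez \cite{BD} prescribed only the length $D$ of the interval. They proved that the unique optimal policy is the strictest lockdown on some interval $[T^*,T^*+D]$, and that $T^*\to\infty$ as the initial prevalence vanishes. Feng, Iyer and Li \cite{FIL} showed that splitting such a lockdown does not help. Britton and Leskel\"a \cite{BL} deduced that it remains optimal under a mere $L^1$ budget. Bliman, Bouali, Loisel, Rapaport and Virelizier \cite{BBLRV} also obtained this, and showed that at most two periods are needed if the transmission rate changes once.

In these results a case counts the same whenever it occurs. Cures and vaccines are left out in \cite{BD}, and it is pointed out in \cite{BL} that the prospect of a vaccine could change the answer. Exponentially distributed dates of discovery are common in the economic literature \cite{AAL,CGLZ}; see \cite{BMWF,SMYT} for numerical studies of uncertain dates. When distancing is penalized in the cost, Kruse and Strack \cite{KS} give conditions for the optimal policy to be single-peaked, while Caulkins et al.\ \cite{Cau} find double lockdowns numerically in a richer model. We know of no earlier bound on the number of lockdowns under a budget when the date is random.

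We keep the model of \cite{BD} and the budget constraint of \cite{BL,BBLRV}, and replace the final size by a time-weighted criterion. The main result (Theorem \ref{th1}) is a sharp bound on the number of periods of restriction in terms of the shape of the weight. Optimality of a single lockdown is its first case. We use the classical method of switching functions, as do \cite{BDPV,KS}. The new ingredient is a monotonicity property (Lemma \ref{key}) that allows each hump to produce at most one interruption of the restrictions.

Section \ref{se2} states the problem and three theorems, on the number, the shape and the dates of the lockdowns. Section \ref{se3} gives examples of weights. The proofs occupy Sections \ref{se4} and \ref{se5}, and Section \ref{se6} concludes.

\section{Problem description and main results}\label{se2}

We study the system
\begin{equation}\label{SIR}
\dot S=-u\beta SI,\qquad \dot I=u\beta SI-\gamma I,\qquad t\ge0,
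\end{equation}
where $\beta,\gamma>0$, $S_0>\Sh:=\gamma/\beta$, $I_0>0$ and $S_0+I_0\le1$. Given $\alpha\in[0,1)$ and $D>0$, the budget is $K:=(1-\alpha)D$, and the admissible controls form the set
\[
\cV:=\Big\{u\in L^\infty(0,\infty):\ \alpha\le u\le1,\ \int_0^\infty(1-u)\,dt\le K\Big\}.
\]
It contains all the controls considered in \cite{BD}. Among them is the single lockdown $u_{T,T+D}$, equal to $\alpha$ on $[T,T+D]$ and to $1$ elsewhere. Identities involving controls are understood almost everywhere (a.e.). We say that $u$ has $N$ \emph{periods} if $\{u<1\}$ is, up to a null set, the union of $N$ disjoint compact intervals of positive length.

A \emph{weight} is a Lipschitz function $w:[0,\infty)\to(0,\infty)$. The problem is
\begin{equation}\tag{$\mathcal P$}\label{P}
\min_{u\in\cV}J(u),\qquad J(u):=\int_0^\infty w(t)I(t)\,dt.
\end{equation}
Since $\gamma\int_0^\infty I=S_0+I_0-S_\infty\le1$, where $S_\infty:=\lim_{t\to\infty}S(t)$, a constant weight gives the final size problem.

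A positive function on an open interval is a \emph{hump} if, for some $m$ in the closure of the interval, it is nondecreasing and log-concave for $t\le m$, and nonincreasing for $t\ge m$. Either part may be empty. Our assumption bears on a representative $a$ of $-\dot w$ on $(0,\infty)$.

\begin{itemize}
\item[$(H_n)$] For some $\theta\ge0$, one has $a\le0$ on $(0,\theta)$ and $a\ge0$ on $(\theta,\infty)$. The set $\{a>0\}$ is the union of at most $n$ disjoint open intervals, on each of which $a$ is a hump.
\end{itemize}

\begin{theorem}\label{th1}
Let $n\ge0$ be an integer.
\begin{enumerate}
\item[(i)] Under $(H_n)$, problem \eqref{P} has a solution. Every solution $u$ exhausts the budget and has at most $n+1$ periods. There is a constant $\lambda>0$ such that, at almost every time of these periods,
\[
u(t)=\alpha\qquad\text{or}\qquad u(t)=\frac{a(t)S(t)}{\gamma\lambda}.
\]
\item[(ii)] Let $\alpha=0$, the other parameters being arbitrary. There are nonincreasing weights satisfying $(H_n)$, uniformly as close as desired to the constant $\gamma$, for which every solution has exactly $n+1$ periods.
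\end{enumerate}
\end{theorem}

For constant $w$, part (i) says that every solution is some $u_{T,T+D}$, which is the structure found in \cite{BD,BL}. By part (ii), this structure can be destroyed by arbitrarily small changes of the criterion.

A convex nonincreasing weight satisfies $(H_1)$. In this case we can list the phases.

\begin{theorem}\label{th2}
Let the weight $w$ be convex and nonincreasing.
\begin{enumerate}
\item[(i)] For every solution $u$ there are $\lambda>0$ and $0\le t_1\le t_2\le t_3\le t_4<\infty$ such that
\begin{equation}\label{phases}
u=\begin{cases}
\alpha&\text{on }(0,t_1)\cup(t_3,t_4),\\
aS/(\gamma\lambda)&\text{on }(t_2,t_3),\\
1&\text{on }(t_1,t_2)\cup(t_4,\infty).
\end{cases}
\end{equation}
If $\alpha=0$ and $w$ is strictly decreasing, then $t_3=t_4$.
\item[(ii)] For almost every $(S_0,I_0,D,c)$ with $c>0$, the problem with weight $w+c$ has a unique solution.
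\end{enumerate}
\end{theorem}

Thus, for a convex nonincreasing weight, the first of two periods starts at once and at full strength. During the second one, the restrictions can only tighten until they are lifted. The last result concerns dates.

\begin{theorem}\label{th3}
Assume $(H_n)$ for some $n$, and $a\ge\rho w$ a.e.\ for some $\rho>0$. Put $L_\rho:=\frac4\rho\ln\frac\beta\rho$.
\begin{enumerate}
\item[(i)] If the last period $[x,y]$ of a solution has $x>0$, then $S(x)>\Sh+\rho/\beta$ and $y-x\le L_\rho$.
\item[(ii)] If $\rho\ge\beta S_0-\gamma$, the unique solution is $u_{0,D}$.
\item[(iii)] For each $S_0\in(\Sh,1)$ there is $\rho_0=\rho_0(\beta,\gamma,S_0)>0$ with the following property. Let $w(t)=e^{-\rho t}$ with $\rho<\rho_0$, let $\alpha\in[0,1)$ and $D>L_\rho$. For $I_0$ small enough, every solution has exactly two periods. They satisfy $t_1\ge D-L_\rho$, and $t_2\to\infty$ as $I_0\to0$.
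\end{enumerate}
\end{theorem}

Part (iii) shows that the bound of two periods is attained for every $\alpha$. It contrasts with the limit $T^*\to\infty$ of \cite{BD}: here all but a bounded part of the budget is spent from the outset.

\section{Illustrations}\label{se3}

Let $\tau\in(0,\infty]$ be a random date, independent of the epidemic, with a density $f$ on $(0,\infty)$ and possibly an atom at $\infty$. Assume that $F(t):=\mathbb P(\tau>t)$ is positive for all $t$. The control is the schedule followed until $\tau$, and the budget must be respected whatever the value of $\tau$.

\subsection{A cure}

Suppose that a fixed fraction of the removals before $\tau$ are deaths, and that there are no deaths afterwards. Expected deaths are then proportional to $J$ with $w=\gamma F$, so that $a=\gamma f$. Assumption $(H_1)$ holds if $f$ is bounded and either log-concave or nonincreasing. In the latter case $w$ is convex. Lognormal laws also satisfy $(H_1)$, since their density is log-concave up to its mode. The constant $c$ in Theorem \ref{th2} amounts, after normalization, to a change of $\mathbb P(\tau=\infty)$.

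\subsection{A vaccine}

Suppose instead that transmission stops at time $\tau$, and that $f$ is Lipschitz. The expected proportion of new infections is
\[
\int_0^\infty F\,(\dot I+\gamma I)\,dt=-I_0+\int_0^\infty(\gamma F+f)I\,dt.
\]
So $w=\gamma F+f$, which is convex and nonincreasing if $f$ is. If $f$ is positive and $C^1$, then $a=f\,(\gamma-\dot f/f)$. When $\dot f/f$ is nonincreasing and convex, $a$ is nonpositive on an initial interval, possibly empty, and is positive and log-concave afterwards. Hence $(H_1)$ holds for exponential laws, gamma laws of shape at least $2$, and normal laws conditioned to be positive.

In both readings, an exponential law of rate $\rho$ gives a multiple of $e^{-\rho t}$.

\section{Proof of Theorem \ref{th1}}\label{se4}

Existence is proved in Section \ref{se41}. Section \ref{se42} reduces the optimality conditions to two scalar equations. The periods are counted in Section \ref{se43}, and sharpness is shown in Section \ref{se44}. We assume $(H_n)$ throughout.

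\subsection{Existence and first variation}\label{se41}

For two solutions of \eqref{SIR} with controls $u$ and $\tilde u$, write
\[
\xi:=\tilde S-S,\qquad \eta:=\tilde I-I,\qquad d:=|\xi(0)|+|\eta(0)|+\|\tilde u-u\|_1.
\]

\begin{lemma}\label{comp}
Let the initial data range over a compact set of admissible values, and let $K$ be bounded. There are $T,\delta,C>0$ such that, for all admissible controls, $\beta S\le\gamma-\delta$ on $[T,\infty)$ and
\[
\|\xi\|_\infty+\|\eta\|_\infty+\|\eta\|_1\le Cd.
\]
Moreover $J$ is weak-$*$ continuous on $\cV$, and \eqref{P} has a solution.
\end{lemma}

\begin{proof}
One has $\ln I(t)\ge\ln I_0+(\beta S_\infty-\gamma)t-\beta K$. As $I$ is integrable, $\beta S_\infty<\gamma$. The triples $(S_0,I_0,u)$ form a compact set, with the weak-$*$ topology for $u$. The state at a given time is continuous on this set, because \eqref{SIR} is affine in $u$. The open sets $\{\beta S(T)<\gamma-1/T\}$ increase with $T$ and cover it, which gives $T$ and $\delta$. Thus $I$ decays exponentially, uniformly in the triple. Continuity of $J$ and existence follow.

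Enlarge $T$ so that $\int_T^\infty I\le\iota$ for all triples, where $(1+\gamma/\delta)\beta\iota=1/2$. On $[0,T]$ the estimate follows from Gronwall's lemma. On $[T,\infty)$, the equation
\[
\dot\eta=(\beta\tilde u\tilde S-\gamma)\eta+\beta I\big(\tilde u\xi+(\tilde u-u)S\big)
\]
bounds both $\sup|\eta|$ and $\delta\int|\eta|$ by $|\eta(T)|+\beta\iota\|\xi\|_\infty+\beta d$. Since $\dot\xi+\dot\eta=-\gamma\eta$, we get $\|\xi\|_\infty\le C'd+\frac12\|\xi\|_\infty$, and the estimate follows.
\end{proof}

\begin{lemma}\label{adj}
For $u\in\cV$, the adjoint system
\begin{equation}\label{pq}
\dot p=-\beta uI(q-p),\qquad \dot q=\gamma q-w-\beta uS(q-p)
\end{equation}
has a bounded solution with $p=o(w)$ at infinity. The function $\varphi:=\beta SI(q-p)$ is $C^1$, tends to $0$, is positive for large $t$, and satisfies
\begin{equation}\label{phi}
\dot\varphi=\beta SI(\gamma p-w).
\end{equation}
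The cost $\tilde J$ of another admissible trajectory satisfies, as $d\to0$,
\begin{equation}\label{var}
\tilde J-J=p(0)\xi(0)+q(0)\eta(0)+\int_0^\infty(\tilde u-u)\varphi\,dt+O(d^2).
\end{equation}
\end{lemma}

\begin{proof}
System \eqref{pq} reads $(Sp)'=-\beta uSIq$ and $(Iq)'=\beta uSIp-wI$, which gives \eqref{phi}. For large $t$ we solve it in the form
\[
p(t)=\int_t^\infty(\beta uIq)(s)\frac{S(s)}{S(t)}\,ds,\qquad
q(t)=\int_t^\infty(w-\beta uSp)(s)\frac{I(s)}{I(t)}\,ds.
\]
Let $\|\cdot\|_t$ be the supremum norm on $[t,\infty)$, with $t\ge\max(T,\theta)$. The right-hand sides have norms at most $\beta\|q\|_t\int_t^\infty I$ and $(w(t)+\beta\|p\|_t)/\delta$. Once $\beta^2\int_t^\infty I\le\delta/2$, substituting the first equation into the second gives a contraction. Its fixed point satisfies $\|q\|_t\le2w(t)/\delta$, whence $p=o(w)$. The solution extends to $[0,\infty)$ by linearity. Now $\varphi\to0$, and $\dot\varphi<0$ for large $t$ by \eqref{phi}, so $\varphi>0$ for large $t$.

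Finally, a direct computation gives
\[
(p\xi+q\eta)'=-w\eta+\beta(q-p)\big[(\tilde u-u)\tilde S\tilde I+u\xi\eta\big].
\]
Integrating over $(0,\infty)$ and using Lemma \ref{comp} yields \eqref{var}.
\end{proof}

\subsection{Reduction to two scalar equations}\label{se42}

From now on $u$ is optimal. We shall often use the following fact: two a.e.\ differentiable functions that agree on a set have the same derivative a.e.\ on that set.

\begin{lemma}\label{opt}
The control $u$ exhausts the budget, and there is $\lambda>0$ with the following properties. Define
\[
\sigma:=\frac{\varphi-\lambda}{I},\quad Y(t):=\int_t^\infty aI,\quad
G:=\lambda\Big(1-\frac{\Sh}{S}\Big)-Y,\quad h:=\frac{aS}{\gamma\lambda}.
\]
Then $u=\alpha$ on $\{\sigma>0\}$ and $u=1$ on $\{\sigma<0\}$. The function $\sigma$ is $C^1$ and negative for large $t$, and
\begin{equation}\label{main}
\dot\sigma=\frac{\beta S}{I}\,G,\qquad \dot G=\frac{\gamma\lambda I}{S}\,(h-u)\quad\text{a.e.}
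\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda:=\inf\{l>0:|\{\varphi>l\}|\le D\}$. By Lemma \ref{adj}, $0<\lambda<\infty$, and there is a set $A$ of measure $D$ with $\{\varphi>\lambda\}\subset A\subset\{\varphi\ge\lambda\}$. Let $u_A\in\cV$ equal $\alpha$ on $A$ and $1$ elsewhere. Convexity of $\cV$ and \eqref{var} give
\[
0\le\int(u_A-u)\varphi=\int(u_A-u)(\varphi-\lambda)+\lambda\int(u_A-u).
\]
On the right, the first integrand and the last integral are nonpositive, so both vanish. This proves the claims on $u$. As $\varphi\to0$, $\sigma$ is eventually negative.

The equation for $G$ follows from its definition. By \eqref{phi}, $I\dot\sigma=\beta SG_1$ a.e., where
\begin{equation}\label{G1}
G_1:=\gamma Iq-wI-\lambda\Sh/S-u(\varphi-\lambda).
\end{equation}
We may replace $u(\varphi-\lambda)$ by $\alpha(\varphi-\lambda)_+-(\lambda-\varphi)_+$. This function is locally Lipschitz, with derivative $u\dot\varphi$ a.e., because $\dot\varphi=0$ a.e.\ on $\{\varphi=\lambda\}$. Hence
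\begin{align*}
\dot G_1&=\gamma(\beta uSIp-wI)+aI-w(\beta uS-\gamma)I-\gamma\lambda uI/S-\beta uSI(\gamma p-w)\\
&=aI-\gamma\lambda uI/S=\dot G.
\end{align*}
Both $G_1$ and $G$ tend to $\lambda(1-\Sh/S_\infty)$, so they are equal.
\end{proof}

\begin{lemma}\label{sing}
Almost everywhere on $\{\sigma=0\}$, one has $G=0$ and $u=h<1$. In particular, $\{u<1\}$ coincides with the compact set $\{\sigma\ge0\}$ up to a null set.
\end{lemma}

\begin{proof}
The equalities follow from \eqref{main}. Suppose that $Z:=\{G=0,\ u=h=1\}$ has positive measure. On $Z$ one has $a>0$, hence $Y>0$ by $(H_n)$, hence $S>\Sh$.

Almost everywhere on $Z$ we have $(\ln h)'=0$, that is, $k:=(\ln a)'=\beta I>0$. So almost all of $Z$ lies in the rising parts of the humps, where $k$ is nonincreasing. Differentiating once more gives $\dot k=\beta(\beta S-\gamma)I>0$ a.e.\ on $Z$, a contradiction.
\end{proof}

\subsection{Counting the periods}\label{se43}

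On the rising part of a hump, $h$ is the product of a nondecreasing and a nonincreasing function, and may a priori cross the level $1$ many times. The next lemma shows that, before herd immunity, $G$ loses nothing over an excursion of $h$ below this level.

\begin{lemma}\label{key}
Let $t<t'$ lie in the interval of the same hump. If $h(t)\ge1$, $h(t')\ge1$ and $S(t')\ge\Sh$, then $G(t')\ge G(t)$.
\end{lemma}

\begin{proof}
By \eqref{main}, $\dot G\ge0$ a.e.\ on $\{h\ge1\}$. From the mode $m$ onwards $h$ is nonincreasing, so $h\ge1$ on $[t,t']\cap[m,\infty)$. We may therefore assume $t'\le m$. Then $\ln a$ is concave, nondecreasing and Lipschitz on $[t,t']$. It suffices to prove $G(y)\ge G(x)$ for each component $(x,y)$ of $\{h<1\}\cap(t,t')$. Note that $h(x)=h(y)=1$.

Let $k$ be the right derivative of $\ln a$. For $s\in(x,y)$, the inequality $h(s)<h(x)$ gives
\[
\ln a(s)-\ln a(x)<\ln S(x)-\ln S(s)\le\beta\int_x^sI.
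\]
Thus $k(x)\le\beta I(x)$, and by concavity $k\le\beta I(x)$ on $[x,y)$. Let $z$ be the largest point of $[x,y]$ with $I(z)\le I(x)$.

On $[x,z]$ we have $a\ge a(x)=\gamma\lambda/S(x)$. Moreover
\[
\gamma\int_x^zI=S(x)-S(z)+I(x)-I(z)\ge S(x)-S(z).
\]
Therefore
\[
G(z)-G(x)=\int_x^zaI-\lambda\Sh\Big(\frac1{S(z)}-\frac1{S(x)}\Big)
\ge\lambda\,\frac{S(x)-S(z)}{S(x)}\Big(1-\frac{\Sh}{S(z)}\Big)\ge0.
\]

On $(z,y)$ we have $\beta I>\beta I(x)\ge k$, so $aI\ge\dot a/\beta$ a.e. Since $a/\beta=\lambda\Sh h/S$, $h(y)=1$ and $h(z)\le1$,
\[
\int_z^yaI\ge\frac{a(y)-a(z)}{\beta}\ge\lambda\Sh\Big(\frac1{S(y)}-\frac1{S(z)}\Big).
\]
This says that $G(y)\ge G(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}(i)]
Call \emph{gap} a bounded open interval on which $\sigma<0$ and at both ends of which $\sigma=0$. By Lemmas \ref{comp}, \ref{opt} and \ref{sing}, it remains to show that there are at most $n$ gaps.

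By \eqref{main}, in each gap $G$ takes a negative value and later a positive one. So the gap contains a point $s$ with $G(s)=0$ and $G>0$ just after $s$. There are times $t>s$ arbitrarily close to $s$ at which $\dot G>0$, hence $h(t)>u(t)=1$. At such times $a(t)>0$, so $Y(t)>0$, and $G(t)>0$ forces $S(t)>\Sh$. As the humps are finitely many, one of their intervals contains a right neighbourhood of $s$. Assign the gap to that hump.

Suppose that two gaps, with points $s<s'$, are assigned to the same hump. Choose such a time $t\in(s,s')$. Then choose such a time $t'>s'$, so close to $s'$ that $G(t')<G(t)$. This contradicts Lemma \ref{key}.
\end{proof}

The periods are thus the components of $\{\sigma\ge0\}$ that have positive length.

\subsection{Sharpness of the bound}\label{se44}

Put $W(t):=\int_t^\infty wI$.

\begin{lemma}\label{last}
Let $w$ be nonincreasing, and let $[x,y]$ be the last period. Then
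\begin{equation}\label{tail}
(\varphi/I)'=-\beta SY/I\ \text{ on }[y,\infty),\qquad 0<\varphi<\beta SW\ \text{ on }[x,\infty),
\end{equation}
and $\lambda\le\beta w(y)/\gamma$.
\end{lemma}

\begin{proof}
The identity is \eqref{main} with $u=1$. Since $Y\ge0$ and $\varphi$ is eventually positive, it gives $\varphi>0$ on $[y,\infty)$. On $[x,y]$ one has $\varphi\ge\lambda$. Hence $p(t)=\int_t^\infty u\varphi/S>0$ for $t\ge x$, and \eqref{phi} gives $\varphi(t)<\int_t^\infty\beta SwI\le\beta S(t)W(t)$. Finally $\lambda=\varphi(y)$ and $W(y)\le w(y)/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}(ii)]
Let first $w\equiv\gamma$. By part (i), any solution is some $u_{T,T+D}$. As $\alpha=0$, the function $G=\lambda(1-\Sh/S)$ is constant on $[T,T+D]$. Since $\sigma(T)\ge0=\sigma(T+D)$, this constant is nonpositive, which forces $T>0$. Then $\sigma(T)=0$ and the constant is zero. So $T$ is the time $T_h$ at which the uncontrolled epidemic reaches $\Sh$, as in \cite{BD}. This settles $n=0$.

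For $n\ge1$, fix $T_h<s_1<\dots<s_n<T_h+D$. For small $\eps$, let $a=1/\eps$ on the intervals $B_j:=(s_j,s_j+\eps^2)$ and $a=0$ elsewhere. The weight $w_\eps(t):=\gamma+\int_t^\infty a$ satisfies $(H_n)$, and $|w_\eps-\gamma|\le n\eps$. Let $u_\eps$ be any solution for $w_\eps$. The costs converge uniformly on $\cV$. By Lemma \ref{comp} and the uniqueness just proved, $u_\eps\to u_{T_h,T_h+D}$ weakly-$*$.

On a component of $\{\sigma>0\}$ we have $\dot G=aI\ge0$. If $\sigma$ vanished at its left end, then $G\ge0$ there, and $\sigma$ could never return to zero. So $\{\sigma>0\}$ is empty or an interval containing $0$. As $u_\eps=0$ on it, weak convergence shows that it lies in $[0,T_h)$ for small $\eps$.

By Lemma \ref{last}, $\lambda$ is bounded as $\eps\to0$, and $S\ge S_0e^{-\beta/\gamma}$. Hence $h>1$ on each $B_j$ for small $\eps$, and $B_j\cap\{\sigma=0\}$ is null by Lemma \ref{sing}. Thus $u_\eps=1$ on each $B_j$. By weak convergence, $u_\eps<1$ on a set of positive measure in each of the $n+1$ components of $[T_h,T_h+D]\setminus\bigcup_jB_j$. So $u_\eps$ has at least $n+1$ periods, and exactly $n+1$ by part (i).
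\end{proof}

\section{Proofs of Theorems \ref{th2} and \ref{th3}}\label{se5}

\subsection{The phases for a convex weight}

Here $a$, and therefore $h$, is nonnegative and nonincreasing. Let $t_2$ be the first time at which $\sigma\ge0$ and $G\ge0$, or $\infty$ if there is none. Before $t_2$, we have $\dot\sigma<0$ wherever $\sigma\ge0$. So there is $t_1\le t_2$ with $\sigma>0$ on $[0,t_1)$ and $\sigma<0$ on $(t_1,t_2)$. If $t_2=\infty$, then \eqref{phases} holds with all four times equal to $t_1$. Assume now $t_2<\infty$.

We claim that if $G(t)<0$ for some $t>t_2$, then $G<0$ on $[t,\infty)$. Since $G$ has decreased somewhere in $(t_2,t)$, we have $h<1$ on $[t,\infty)$.
\begin{itemize}
\item Suppose $\sigma(t)\le0$. As long as $G$ stays negative after $t$, one has $\sigma<0$, so $u=1$ and $G$ decreases. The claim follows.
\item Suppose $\sigma(t)>0$. Let $x$ be the smallest point of $[t_2,t)$ such that $\sigma>0$ on $(x,t]$. Either $x=t_2$ or $\sigma(x)=0$, and in both cases $G(x)\ge0$. So $G$ decreases somewhere in $(x,t)$, where $u=\alpha$. Hence $h<\alpha\le u$ on $[t,\infty)$, and the claim follows again.
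\end{itemize}
The limit of $G$ is negative. So for some finite $s\ge t_2$, we have $G\ge0$ on $[t_2,s]$ and $G<0$ afterwards. Thus $\sigma$ is nonnegative and nondecreasing on $[t_2,s]$, then strictly decreasing and eventually negative. There are therefore $t_3\in[t_2,s]$ and $t_4\ge s$ with $\sigma=0$ on $(t_2,t_3)$, $\sigma>0$ on $(t_3,t_4)$ and $\sigma<0$ after $t_4$. Lemmas \ref{opt} and \ref{sing} give \eqref{phases}.

Let $\alpha=0$ and $a>0$. If $t_3<t_4$, then $G$ increases on $(t_3,t_4)$ from $G(t_3)\ge0$, which contradicts $\sigma(t_4)=0$. This proves Theorem \ref{th2}(i). \qed

\subsection{Uniqueness for a convex weight}

It is classical to read the adjoint state off the gradient of the value function \cite{CS}. This does not suffice here, because a trajectory may leave the phase $u=h$ at different times. We separate such trajectories by comparing their speeds in the phase plane, in the spirit of \cite{Ket}.

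\paragraph{Step 1: quantities common to all solutions.}
Let $V(S_0,I_0,K,c)$ be the optimal value for the weight $w+c$. Multiplying $1-u$ by $\min(1,K'/K)$ makes a control admissible for the budget $K'$. So Lemma \ref{comp} shows that $V$ is locally Lipschitz, hence differentiable a.e. Fix an interior point of differentiability and a solution $u$, whose last period ends at $y$.

Keeping $u$ and varying $S_0$, $I_0$ or $c$ gives upper bounds for $V$ that are exact at this point. We may also spend an extra budget $e>0$ just after $y$, or remove the last $e$ of budget before $y$. By \eqref{var} and $\varphi(y)=\lambda$, the cost then changes by $-\lambda e+o(e)$ and $\lambda e+o(e)$ respectively. Hence
\[
\nabla V=\Big(p(0),\ q(0),\ -\lambda,\ \int_0^\infty I\Big).
\]
All solutions therefore share $\lambda$, $S_\infty$, $\sigma(0)$ and, by \eqref{G1}, $G(0)$.

\paragraph{Step 2: the branching time.}
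Suppose that $u\ne\tilde u$ are solutions, and let $s$ be the largest time up to which they agree. By \eqref{SIR} and \eqref{main}, they have the same $(S,I,\sigma,G)$ at time $s$. Necessarily $\sigma(s)=G(s)=0$, since otherwise both switching functions would have the same strict sign just after $s$.

So $s\ge t_2$ for both controls, with $t_2$ the first time at which $\sigma\ge0$ and $G\ge0$. After $s$, each control runs through the phases $h$, $\alpha$, $1$, of which the first two may be empty. The feedback $u=aS/(\gamma\lambda)$ determines a unique trajectory, so one of the controls skips the first phase. Say $u=\alpha$ on some interval $(s,s')$ with $s'\ge s$, and $u=1$ afterwards. The control $\tilde u$ spends the same budget, so it is not of this form. Thus $\tilde u=\tilde h>\alpha$ at some times after $s$. Since $a$ is nonincreasing, $a>0$ just after $s$.

\paragraph{Step 3: comparison.}
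Parametrize both trajectories by $R:=S_0+I_0-S-I$. Then
\[
\frac{d\ln S}{dR}=-\frac{\beta u}{\gamma},\qquad \frac{dt}{dR}=\frac1{\gamma I},\qquad J=\frac1\gamma\int\big(w(t(R))+c\big)\,dR.
\]
They end at the same value $R_\infty=S_0+I_0-S_\infty$, and $S=\tilde S$ at $R(s)$ and at $R_\infty$. In between, $\ln S$ has first the largest admissible slope and then the smallest. Hence $S\ge\tilde S$ and $I\le\tilde I$ as functions of $R$.

By the choice of $s$, $I$ and $\tilde I$ do not coincide on any right neighbourhood of $R(s)$. So $t(R)>\tilde t(R)$ for all $R\in(R(s),R_\infty)$. As $w$ is nonincreasing, and strictly decreasing just after $s$, we get $J(u)<J(\tilde u)$. This contradiction proves Theorem \ref{th2}(ii). \qed

\subsection{Date and length of the last period}

Assume $a\ge\rho w$, so that $Y\ge\rho W$. Let $[x,y]$ be the last period, and let $t\in[x,y]$ satisfy $\sigma(t)=0\le G(t)$. The definition of $G$ and \eqref{tail} give
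\begin{equation}\label{start}
\rho W(t)\le\lambda\Big(1-\frac{\Sh}{S(t)}\Big),\qquad \lambda=\varphi(t)<\beta S(t)W(t).
\end{equation}
Hence $\rho<\beta S(t)-\gamma$. If $x>0$, this applies to $t=x$.

If $\rho\ge\beta S_0-\gamma$, there is no such $t$. Then $x=0$, and $\sigma>0$ a.e.\ on $[0,y]$ by Lemma \ref{sing}. So $u=u_{0,D}$, which proves Theorem \ref{th3}(ii).

Now let $x>0$ and $L:=y-x$. Since $\dot\varphi(x)\ge0\ge\dot\varphi(y)$, equation \eqref{phi} gives $w(x)\le\gamma p(x)$ and $\gamma p(y)\le w(y)$. On $[x,y]$, Lemma \ref{last} and \eqref{start} give
\[
-\dot p=\frac{u\varphi}{S}\le\beta W(x)\le\frac{\beta\lambda}{\rho}\le\frac{\beta^2w(y)}{\gamma\rho}.
\]
Therefore $e^{\rho L}w(y)\le w(x)\le w(y)(1+\beta^2L/\rho)$. As $e^{\rho L}-1\ge\rho Le^{\rho L/2}$, we obtain $e^{\rho L/2}\le\beta^2/\rho^2$, that is, $L\le L_\rho$. This proves Theorem \ref{th3}(i). \qed

\subsection{Two periods when $I_0$ is small}

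Let $w=e^{-\rho t}$, so that $Y=\rho W$. Fix $\Sh<S_2<S_1<S_0$, put $r:=\beta S_2-\gamma$, and assume $\rho\le r/2$.

\paragraph{Step 1: for small $\rho$, the last period ends with $S(y)<S_1$.}
Suppose $S(y)\ge S_1$, and let $t'>y$ satisfy $S(t')=S_2$. On $[y,t']$ one has $(\ln(wI))'\ge r/2$, so $W(y)\le(2/r+1/\gamma)w(t')$. Since $G(y)\le0$,
\[
\lambda(1-\Sh/S_2)\le\rho\,(2/r+1/\gamma)\,w(t').
\]
On the other hand, $\dot I\ge-\gamma I$ gives $Y\ge\rho wI/(\rho+\gamma)\ge\rho wI/\beta$. Integrating the identity in \eqref{tail} over $[t',\infty)$, we find
\[
\lambda\ge\varphi(t')\ge S_\infty I(t')w(t').
\]
Here $S_\infty\ge S_0e^{-\beta/\gamma}$. Also $I(t')\ge(S_1-S_2)(1-\Sh/S_2)$, because $dI/dS=-1+\Sh/S$ after $y$. Together these bounds give
\[
S_0e^{-\beta/\gamma}(S_1-S_2)(1-\Sh/S_2)^2\le\rho\,(2/r+1/\gamma).
\]
This fails for $\rho$ below some $\rho_0\in(0,r/2]$ that depends only on $\beta$, $\gamma$ and $S_0$.

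\paragraph{Step 2: a single period is impossible.}
Let $\rho<\rho_0$ and $D>L_\rho$. Since $S(t)\ge S_0\exp(-I_0e^{\beta t})$, Step 1 shows that $y\to\infty$ as $I_0\to0$, uniformly over the solutions.

A single period has length at least $D>L_\rho$, so it starts at $0$ by part (i). On the phase $(t_2,t_3)$ of \eqref{phases}, one has $u=h\le e^{-\rho(t-t_2)}$, so $\int_{t_2}^{t_3}u\le1/\rho$. On the rest of the period $u=\alpha$. The budget then gives $y\le D+1/\rho$, which is false for small $I_0$.

So there are two periods, $[0,t_1]$ and $[t_2,t_4]$, and $t_4-t_2\le L_\rho$ by part (i). Hence $t_2\ge y-L_\rho\to\infty$. As the budget is exhausted, $t_1\ge D-L_\rho$. This proves Theorem \ref{th3}(iii). \qed

\section{Conclusion}\label{se6}

Within the class $(H_n)$, each hump in the rate at which cases lose weight adds at most one period of restriction, and this count cannot be improved. For the laws of Section \ref{se3}, an optimal schedule has at most two periods. With a convex nonincreasing weight they have a natural reading: the first buys time, and the second limits the overshoot of the wave.

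Some questions remain open. Uniqueness is proved here only for convex nonincreasing weights and almost all data, or under the condition of Theorem \ref{th3}(ii). We do not know whether the exceptional set in Theorem \ref{th2}(ii) can be nonempty. For nonconvex weights, we have not bounded the number of changes between partial and full lockdown inside a period. Gradual vaccination that removes susceptibles changes the dynamics and is not covered.

\end{document}
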